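\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,times,fullpage}
\usepackage{thmtools,thm-restate}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cP}{\mathcal{P}}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Fact]{fact}

\begin{document}

\title{Monotone distributions over the Boolean cube can be learned\\
by erasing one block of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on $\{0,1\}^n$ is \textbf{monotone} if its mass function is
non-decreasing in each coordinate. Rubinfeld and Vasilyan proved that
$2^n/2^{\Theta_\epsilon(n^{1/5})}$ samples suffice to learn such a distribution
to total variation distance $\epsilon$. We give a short elementary proof, which
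also raises the exponent from $1/5$ to $1/3$ and makes the running time
sublinear in $2^n$.

The learner is a histogram. It picks one block of coordinates at random and
erases that block from every sample, except from samples that show a large
excess of ones before the block. Summed over all choices of the block, the
errors caused by erasing are bounded by a telescoping sum.

The same histogram recovers the bounds of Rubinfeld and Vasilyan for estimating
the support size and the distance to uniform.
\end{abstract}

\section{Introduction}

\subsection{Learning monotone distributions}

Without assumptions, the number of samples needed to learn a distribution is
proportional to the size of its domain. Monotonicity is a classical assumption
that lowers this cost. On a totally ordered domain, Birg\'e \cite{Birge} showed
that one fixed partition into logarithmically many intervals serves for every
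monotone distribution, so that a histogram learns from logarithmically many
samples (see \cite{DDSVV} for the discrete version). This paper concerns the
Boolean cube.

\begin{definition}
A function $f:\{0,1\}^n\to\mathbb{R}$ is \textbf{monotone} if $f(x)\le f(y)$
whenever $x_i\le y_i$ for all $i$. A distribution is monotone if its mass
function is.
\end{definition}

The main theorem of Rubinfeld and Vasilyan \cite[Theorem 1]{RV} says that, for
each $0<\epsilon\le1$ and all sufficiently large $n$, a monotone distribution on
$\{0,1\}^n$ can be learned to total variation distance $\epsilon$, with
probability at least $2/3$, from $2^n/2^{\Theta_\epsilon(n^{1/5})}$ samples and
in time $O(2^{n+O_\epsilon(n^{1/5}\log n)})$. They also deduce from \cite{RS}
that $\Omega(2^{0.15n})$ samples are necessary for small $\epsilon$. Later work
has treated monotone distributions given by shallow decision trees \cite{BLMT},
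testing with conditional samples \cite{CCRSW}, and unate distributions
\cite{LNQR}, but we know of no other proof of their theorem. We prove it in the
following stronger form.

\begin{restatable}{theorem}{thmLearning}
\label{thm:learning}
Let $0<\epsilon\le1$ and $n\ge343/\epsilon^2$. There is an algorithm that takes
\[
N=O\left(\epsilon^{-2}\cdot2^{\,n-(\epsilon^2n)^{1/3}/7}\right)
\]
samples from an unknown monotone distribution $\rho$ on $\{0,1\}^n$ and outputs a
description of a distribution $\hat\rho$ such that
$\dtv(\rho,\hat\rho)\le\epsilon$ with probability at least $2/3$. Its running
time is $N\cdot\poly(n)$, or $2^n\cdot\poly(n)$ if the full table of values of
$\hat\rho$ is wanted.
\end{restatable}

For fixed $\epsilon$ and large $n$ we have $N\le2^{n-n^{1/5}}$, and surplus
samples can be ignored. So Theorem~\ref{thm:learning} implies both the sample
bound and the time bound of \cite[Theorem 1]{RV}.

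\subsection{Testing properties of monotone distributions}

Rubinfeld and Vasilyan give two further algorithms, each using
$2^n/2^{\Theta_\epsilon(\sqrt n)}$ samples \cite[Theorems 2 and 3]{RV}. One
estimates the distance to the uniform distribution $U$. The other estimates the
support size of a distribution that is \textbf{well-behaved}, meaning that all
its non-zero probabilities are at least $2^{-n}$. Both results follow by running
our learner with other parameters.

\begin{restatable}{theorem}{thmTesting}
\label{thm:testing}
Let $0<\epsilon\le1$ and let $n$ be sufficiently large. For an unknown monotone
distribution $\rho$ on $\{0,1\}^n$, one can estimate $\dtv(\rho,U)$ to within
$\epsilon$, with probability at least $2/3$, using
$2^n/2^{\Theta_\epsilon(\sqrt n)}$ samples and time. If $\rho$ is well-behaved,
the same holds for $|\mathrm{supp}(\rho)|/2^n$.
\end{restatable}

\subsection{Technical overview}

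\subsubsection{Structural results}

The proof in \cite{RV} extends a lemma of Blais, H{\aa}stad, Servedio and Tan
\cite{BHST} on DNF approximation. It approximates $\rho$ by a function that
exceeds the maximum of its lower neighbors only on a set of Hamming levels of
small total weight. Applying that result requires tuning a weight and a subcube
dimension for each level, estimating ratios of binomial coefficients to binomial
tails, and taking a union bound over subcubes.

We need none of these steps. Following Birg\'e, we look for a partition $\cP$ with
few cells such that $\rho$ is close to its \textbf{flattening} $\rho_{\cP}$. This
is the distribution that gives mass $\rho(C)/|C|$ to each point of each cell $C$.

Fix an integer $1\le k\le n$ and a real number $t\ge k$, and let
$m=\lfloor n/k\rfloor$. For $1\le j\le m$, the $j$th \textbf{block} is
$B_j=\{(j-1)k+1,\dots,jk\}$. Read a point $x$ as a walk that steps up at each one
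and down at each zero. Its height after $j$ blocks is
\[
w_j(x)=\sum_{i=1}^{jk}(2x_i-1),\qquad w_0(x)=0.
\]

\begin{definition}
Let $1\le j\le m$. A point $x$ is \textbf{$j$-low} if
$w_0(x),\dots,w_{j-1}(x)$ are all at most $t$, and \textbf{$j$-high} otherwise.
This does not depend on the coordinates in $B_j$, so the $j$-low points split into
subcubes whose free coordinates are $B_j$. The partition $\cP_j$ consists of these
subcubes, of which there are at most $2^{n-k}$, and one singleton for each
$j$-high point.
\end{definition}

\begin{restatable}[Main Structural Lemma]{lemma}{mainLemma}
\label{lem:main}
With $k$, $t$ and $m$ as above, the following hold.
\begin{enumerate}
\item For each $j$, the fraction of points of $\{0,1\}^n$ that are $j$-high is at
most $2e^{-t^2/(2n)}$.
\item Every monotone distribution $\rho$ on $\{0,1\}^n$ satisfies
$\displaystyle\frac1m\sum_{j=1}^m\|\rho-\rho_{\cP_j}\|_1\le\frac{4kt}{n}$.
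\end{enumerate}
\end{restatable}

Inside each subcube we use an inequality from the uniformity tester of Rubinfeld
and Servedio \cite{RS}: the distance of a monotone distribution from uniform is at
most the expected excess of ones over zeros. Blanc, Lange, Malik and Tan
\cite{BLMT} also use this inequality on the cells of a partition, namely the leaves
of a decision tree. What we add is the choice of partitions. The error of $\cP_j$
is at most the expected rise, during block $j$, of the walk stopped once it ends a
block above $t$. The rises over all blocks add up to the final height of the
stopped walk, which is at most $t+k$.

\subsubsection{Algorithmic ideas}

The algorithm picks $j$ at random and outputs the histogram of the samples on
$\cP_j$. The idea of averaging over subcubes, while treating points with many ones
individually, is already in \cite{RV}. There each probability is estimated by a
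maximum over many overlapping subcubes. Here the subcubes are disjoint and are
fixed before any sample is seen.

With $t\approx\sqrt{nk}$ the partition has $O(2^{n-k})$ cells, and the flattening
error is of order $kt/n\approx\sqrt{k^3/n}$. This allows
$k\approx(\epsilon^2n)^{1/3}$.

\section{Preliminaries}

We write $\|f\|_1=\sum_x|f(x)|$ and
$\dtv(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. We use Hoeffding's inequality
\cite{Hoeffding}: for $t>0$, a sum of $n$ independent uniform signs exceeds $t$
with probability at most $e^{-t^2/(2n)}$.

\begin{definition}
Given a partition $\cP$ and $N$ samples, let $N_C$ be the number of samples in the
cell $C$. The \textbf{histogram} on $\cP$ is the distribution that gives mass
$N_C/(N|C|)$ to each point of each cell $C$.
\end{definition}

We include proofs of two known facts. The first is folklore. The second is, up to
normalization, the inequality of \cite[Corollary 6]{RS} mentioned above.

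\begin{fact}
\label{fact:histogram}
Let $\hat\rho$ be the histogram on $\cP$ of $N$ independent samples from $\rho$,
and let $X$ be a union of at most $M$ cells. Then
$\E\sum_{x\in X}|\hat\rho(x)-\rho_{\cP}(x)|\le\sqrt{M/N}$.
\end{fact}

\begin{proof}
A cell $C$ contributes $\E|N_C/N-\rho(C)|$. This is at most the standard deviation
of $N_C/N$, and hence at most $\sqrt{\rho(C)/N}$. Sum over the cells in $X$ and
apply Cauchy--Schwarz.
\end{proof}

\begin{fact}
\label{fact:subcube}
If $f:\{0,1\}^k\to\mathbb{R}$ is monotone and has average value $\bar f$, then
\[
\sum_z|f(z)-\bar f|\le\sum_z f(z)\sum_{i=1}^k(2z_i-1).
\]
\end{fact}

\begin{proof}
Let $A_i$ be the operator that averages a function over coordinate $i$. It does
not increase $\|\cdot\|_1$, and
\[
f-\bar f=f-A_1\cdots A_kf=\sum_{i=1}^kA_1\cdots A_{i-1}(f-A_if).
\]
Hence $\|f-\bar f\|_1\le\sum_i\|f-A_if\|_1$. On an edge in direction $i$, let $f$
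take the value $a$ at $z_i=0$ and $b$ at $z_i=1$. This edge contributes
$|b-a|=b-a$ to $\|f-A_if\|_1$, so $\|f-A_if\|_1=\sum_zf(z)(2z_i-1)$.
\end{proof}

\section{Learning monotone probability distributions}

\begin{figure}[ht]
\caption{The block-erasing histogram, with parameters $k$, $t$ and $N$.}
\label{fig:algorithm}
\dotfill
\begin{enumerate}
\item Choose $j$ uniformly from $\{1,\dots,m\}$.
\item Draw $N$ samples from $\rho$. In each $j$-low sample, replace the coordinates
in $B_j$ by the symbol $*$.
\item Output the resulting list. It describes the following distribution
$\hat\rho$: pick a uniformly random entry and fill in its $*$'s with independent
fair bits.
\end{enumerate}
\dotfill
\end{figure}

We first derive the learning theorem from Lemma~\ref{lem:main}, and then prove the
lemma.

\thmLearning*

\begin{proof}
Run the algorithm of Figure~\ref{fig:algorithm} with
\[
k=\left\lfloor(\epsilon^2n)^{1/3}/7\right\rfloor,\qquad
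t=\sqrt{2nk},\qquad
N=\left\lceil27\cdot2^{n-k}/\epsilon^2\right\rceil.
\]
Then $1\le k\le n$ and $t\ge k$. The algorithm spends $\poly(n)$ time per sample.
Since $N\le n2^n$, counting equal entries of the list gives the table of $\hat\rho$
in time $2^n\poly(n)$.

Step 2 replaces each sample by its cell, so $\hat\rho$ is the histogram on $\cP_j$.
By part 1 of Lemma~\ref{lem:main}, this partition has at most
$2^{n-k}+2e^{-k}2^n\le3\cdot2^{n-k}$ cells. Using part 2 of the lemma, and
Fact~\ref{fact:histogram} for each fixed $j$, we get
\[
\E\|\rho-\hat\rho\|_1
\le\E\|\rho-\rho_{\cP_j}\|_1+\E\|\rho_{\cP_j}-\hat\rho\|_1
\le\sqrt{\frac{32k^3}{n}}+\sqrt{\frac{3\cdot2^{n-k}}{N}}
\le\frac\epsilon3+\frac\epsilon3.
\]
Thus $\E\,\dtv(\rho,\hat\rho)\le\epsilon/3$. By Markov's inequality,
$\dtv(\rho,\hat\rho)\le\epsilon$ with probability at least $2/3$.
\end{proof}

\subsection{Main lemma}

\mainLemma*

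\begin{proof}
Part 1 is the classical reflection argument. Let $x$ be uniform. Once the walk
first ends a block above $t$, its remaining steps are still independent uniform
signs, so their sum is non-negative with probability at least $1/2$. Therefore
\[
\Pr[x\text{ is $j$-high}]
\le2\Pr\Big[\sum_{i=1}^n(2x_i-1)>t\Big]\le2e^{-t^2/(2n)}.
\]

For part 2, flattening changes nothing on the singletons of $\cP_j$. On each
subcube of $\cP_j$ the restriction of $\rho$ is monotone, and the sum of $2x_i-1$
over the free coordinates is $w_j(x)-w_{j-1}(x)$. Adding up
Fact~\ref{fact:subcube} over these subcubes gives
\[
\|\rho-\rho_{\cP_j}\|_1
\le\sum_{x\text{ is $j$-low}}\rho(x)\big(w_j(x)-w_{j-1}(x)\big).
\]
The indices $j$ for which a given $x$ is $j$-low form a non-empty initial segment
$\{1,\dots,\tau(x)\}$ of $\{1,\dots,m\}$. So the sum over $j$ telescopes:
\[
\sum_{j=1}^m\|\rho-\rho_{\cP_j}\|_1
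\le\sum_x\rho(x)\sum_{j=1}^{\tau(x)}\big(w_j(x)-w_{j-1}(x)\big)
=\sum_x\rho(x)\,w_{\tau(x)}(x)\le t+k.
\]
The last step holds because $w_{\tau(x)-1}(x)\le t$ and one block raises the walk
by at most $k$. Finally, divide by $m\ge n/(2k)$ and use $t+k\le2t$.
\end{proof}

The proof of Theorem~\ref{thm:learning} is now complete.

\section{Estimating the distance to uniform and the support size}

For these two tasks the high points need not be learned. It is enough that they
form a small constant fraction of the cube, which permits a smaller $t$ and a
larger $k$.

\thmTesting*

\begin{proof}
Let $\Phi(\rho)=\sum_x\min(\rho(x),2^{-n})$. Then $\dtv(\rho,U)=1-\Phi(\rho)$, and
if $\rho$ is well-behaved then $|\mathrm{supp}(\rho)|/2^n=\Phi(\rho)$. So it
suffices to estimate $\Phi(\rho)$. Run the algorithm of
Figure~\ref{fig:algorithm} with
\[
t=\sqrt{2n\ln(18/\epsilon)},\qquad
k=\left\lfloor\frac{\epsilon n}{36t}\right\rfloor=\Theta_\epsilon(\sqrt n),\qquad
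N=\left\lceil81\cdot2^{n-k}/\epsilon^2\right\rceil.
\]
For large $n$ we have $1\le k\le\sqrt n\le t$. The estimate is
$\Phi(\hat\rho)=\sum_C\min(N_C/N,\,|C|/2^n)$. Only cells that contain a sample
contribute, so it can be computed in time $N\poly(n)$ by sorting the list.

A point $x$ contributes at most $\min(|\hat\rho(x)-\rho(x)|,\,2^{-n})$ to
$|\Phi(\hat\rho)-\Phi(\rho)|$. Use the first bound on the $j$-low points, which
fill at most $2^{n-k}$ cells, and the second on the $j$-high points. By
Lemma~\ref{lem:main} and Fact~\ref{fact:histogram},
\[
\E|\Phi(\hat\rho)-\Phi(\rho)|
\le\frac{4kt}{n}+\sqrt{\frac{2^{n-k}}{N}}+2e^{-t^2/(2n)}
\le\frac\epsilon9+\frac\epsilon9+\frac\epsilon9=\frac\epsilon3.
\]
By Markov's inequality, the error is at most $\epsilon$ with probability at least
$2/3$.
\end{proof}

\end{document}
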